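# A Short Proof of the Chi-Square Limit for Split-Sample Tests in Predictive Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof that the Bernoulli split-sample statistic of Pitarakis (2025) has a chi-square null limit, whatever the persistence of the predictors. Given the data, the statistic is asymptotically a sum of squares of independent weighted sums of coin tosses. One projection inequality shows that no single weight matters, and the limit follows from Taylor's formula. No martingale theory is needed, and the original assumptions can be weakened. As a complement, we show that the companion Gaussian limit for a growing number of splits is false under its stated moment condition, and we obtain the sharp growth exponent.

## 1. Introduction

Tests of predictability are hard to calibrate when predictors are persistent and disturbances are serially dependent. Pitarakis (2025) proposed reweighting the squared residuals of a Wald statistic with $M$ external Bernoulli sequences. The main theorem of that paper, its Proposition 1, states that the resulting statistic has a $\chi^2(M)$ null limit, with no correction for persistence or dependence. How much time series theory does this result require? We show that the ergodic theorem is enough.

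Much of the literature removes the effect of persistence with constructed instruments, as in Phillips and Magdalinos (2009), Kostakis, Magdalinos and Stamatogiannis (2015) and Breitung and Demetrescu (2015). The split-sample test relies on randomization instead. The only proof of its limit that we know of is the original one. It builds a martingale difference sequence, establishes the convergence of its conditional variances, verifies a conditional Lindeberg condition and invokes the martingale central limit theorem. A separate Cramér-Wold argument then passes from one Bernoulli sequence to several.

Our proof holds the data fixed. The $M$ statistics are then exactly independent, and their leading terms are sums of independent bounded variables. A single characteristic function bound treats all of them at once. The regression enters through one inequality for orthogonal projections, which serves both the numerator and the variance estimator.

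The probabilistic ideas are classical. Normal limits for sums with negligible weights appear in Hájek and Šidák (1967). Conditioning on the sample is standard for multiplier methods (van der Vaart and Wellner, 1996, Section 2.9) and for randomized tests (Corradi and Swanson, 2006). The closest precedents are Lemma 2.1 of Hörmann and Swan (2011), which conditions on arbitrarily dependent self-normalized weights, and Proposition 5 of Pitarakis (2025), which conditions on the disturbances to study the rate of convergence of one infeasible leading term. Our contribution is a short reduction of the full studentized statistic to this setting.

Section 2 defines the model and the statistics. Section 3 states the chi-square limit and discusses its assumptions. Section 4, which is not needed for that result, lets $M$ grow. Section 5 concludes, and the proofs are in the Appendix.

## 2. Modelling Environment and Test Statistics

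### 2.1. Modelling Environment

For $t=1,\ldots,n$, consider

$$y_t=\mu+\beta^\top x_{t-1}+u_t, \tag{1}$$

$$x_t=\varphi_0+\operatorname{diag}\left(1-c_1n^{-\alpha_1},\ldots,1-c_pn^{-\alpha_p}\right)x_{t-1}+v_t, \tag{2}$$

with $c_i>0$ and $\alpha_i\in[0,1]$. The null hypothesis is $H_0\colon R\beta=0$ for a given matrix $R$. Let $X$ be the matrix with rows $(1,x_{t-1}^\top)$, and let $P$ be the orthogonal projection onto its column space. Write $\theta=(\mu,\beta^\top)^\top$, with least squares estimator $\hat\theta$.

We treat sequences indexed by $t$ as vectors in $\mathbb R^n$. Products and powers are taken coordinatewise, scalars stand for constant vectors, and a bar denotes an average. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$.

### 2.2. Test Statistics

Let $\hat u_0$ and $\hat u_1$ be the restricted and unrestricted least squares residuals. Put $\hat\sigma_0^2=\|\hat u_0\|^2/n$, and let $\hat\sigma_1^2$ be any consistent estimator of $\sigma_u^2=E[u_t^2]$ computed from the data, such as $\|\hat u_1\|^2/n$. For a Bernoulli sequence $b$, define

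$$w_t=\frac12\left(\frac{b_t}{\bar b}+\frac{1-b_t}{1-\bar b}\right),\qquad d_t=w_t(\hat u_{0t}^2-\hat\sigma_1^2)-(\hat u_{1t}^2-\hat\sigma_1^2). \tag{3}$$

The squared studentized mean of $d$ is

$$\mathcal S_n=\frac{(\sum_t d_t)^2}{\|d\|^2-n^{-1}(\sum_t d_t)^2}. \tag{4}$$

Repeating the construction with $M$ Bernoulli sequences gives $\mathcal S_{n,1},\ldots,\mathcal S_{n,M}$ and the test statistics

$$\mathcal S_M=\sum_{j=1}^M\mathcal S_{n,j},\qquad \mathcal Q_M=\frac{\mathcal S_M-M}{\sqrt{2M}}. \tag{5}$$

A ratio may be given any value when its denominator vanishes. Under our assumptions these events have probability tending to zero.

## 3. Null Asymptotics

We first recall the assumptions of Pitarakis (2025).

**Assumptions A.** **(A1)** *The variables $b_{j,t}$ are i.i.d. Bernoulli with success probability $p_0\in(0,1)\setminus\{1/2\}$, and are independent of the data.* **(A2)** *The sequence $\eta_t=u_t^2-\sigma_u^2$ is strictly stationary and ergodic, with variance $\sigma_\eta^2>0$ and $E|\eta_t|^{2+\kappa}<\infty$ for some $\kappa>0$.* **(A3)** *The variance $\sigma_\eta^2$ can be estimated consistently.*

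**Assumptions B.** *Let $K_n=\operatorname{diag}(n^{1/2},n^{(1+\alpha_1)/2},\ldots,n^{(1+\alpha_p)/2})$.* **(B1)** *$K_n^{-1}X^\top u$ converges in distribution to a centered random vector.* **(B2)** *$K_n^{-1}X^\top XK_n^{-1}=O_p(1)$. The design is understood to be nondegenerate, in the sense that*

$$K_n(\hat\theta-\theta)=O_p(1). \tag{6}$$

We have made two conventions of the original paper explicit. It divides by $\sigma_\eta$, which must therefore be positive. It also states (6) as a consequence of B1-B2 and uses it in the first step of its proof. That implication holds when the matrix in B2 has an $O_p(1)$ inverse. Remark 2 shows that some such convention is necessary.

Assumptions B give

$$\|Pu\|^2=[K_n(\hat\theta-\theta)]^\top K_n^{-1}X^\top u=O_p(1). \tag{7}$$

We need only the following weaker property.

**Assumption B0.** $\|Pu\|^2=o_p(\sqrt n)$.

**Proposition 1.** *Suppose that $H_0$, A1, A2 and B0 hold, where $\kappa=0$ is allowed in A2. Then, for every fixed $M$,*

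$$\mathcal S_M\xrightarrow{d}\chi^2(M)\qquad\text{as } n\to\infty.$$

*In particular, this limit holds under $H_0$ and Assumptions A and B.*

The last sentence is Proposition 1 of Pitarakis (2025). Our proof uses neither A3 nor the dynamics (2). It also avoids two assertions in the original argument that the assumptions do not imply. The first is $\sum_t\eta_t=O_p(\sqrt n)$, which can fail under long memory. The second is the independence of the $M$ martingale difference sequences, which share the factor $\eta_t$.

**Remark 1.** Assumption B0 involves the predictors only through their span. Suppose, for example, that $u$ is independent of $X$ and that the eigenvalues of $E[uu^\top]$ are at most a constant $C$. Then $E\|Pu\|^2\le C(p+1)$ for any predictors. This includes nearly integrated predictors with a drift, for which B2 fails.

**Remark 2.** If B1-B2 are read without any nondegeneracy, the theorem is false. Take $p=1$, $\alpha_1=0$, $c_1=1$ and $\varphi_0=0$, so that $x_t=v_t$, and test the true hypothesis $\beta=0$. Let all $u_t$ and $e_t$ be independent standard normal variables, and set $x_{t-1}=t^{-2/5}e_t+t^{-3/5}u_t$. Computing means and variances gives, in probability,

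$$\sum x_{t-1}u_t\sim\tfrac52n^{2/5},\quad \sum x_{t-1}^2\sim5n^{1/5},\quad \sum x_{t-1}=O_p(n^{1/10}),\quad \sum x_{t-1}^4=O_p(1).$$

Thus B1 and the bound in B2 hold, but $\hat\beta\sim n^{1/5}/2$ and $\|\hat u_0\|^2-\|\hat u_1\|^2\sim\frac54n^{3/5}$. By the identity in (12) below, $\sum_td_t\sim\frac54n^{3/5}$. Both residual vectors satisfy $\sum_t\hat u_{it}^4=O_p(n)$, so $\|d\|^2=O_p(n)$ and $\mathcal S_n\xrightarrow{p}\infty$.

## 4. An Asymptotic Refinement

Proposition 2 of Pitarakis (2025) asserts that $\mathcal Q_{M_n}$ is asymptotically standard normal whenever $M_n\to\infty$ and $M_n/n\to0$. Conditioning on the data shows that the admissible growth of $M_n$ depends on $\kappa$.

**Proposition 2.** *Let $\hat\sigma_1^2=\|\hat u_1\|^2/n$, and let $M_n\to\infty$ with $M_n/n\to0$.*

**(a)** *Under $H_0$ and Assumptions A and B, $\mathcal Q_{M_n}\xrightarrow{d}\mathcal N(0,1)$ provided that $M_n=O(n^{6\kappa/(2+\kappa)})$. This condition is automatic when $\kappa\ge2/5$.*

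**(b)** *Let $0<\kappa<2/5$ and $M_n=\lfloor n^\lambda\rfloor$, where $6\kappa/(2+\kappa)<\lambda<1$. There is a model satisfying $H_0$ and Assumptions A and B, with this $\kappa$, in which $\mathcal Q_{M_n}\xrightarrow{p}+\infty$.*

The failure in (b) comes from skewness. Since $p_0\ne1/2$, studentization slightly shifts the conditional mean of each term of $\mathcal S_M$, and $\mathcal Q_M$ multiplies this shift by $\sqrt{M/2}$. The choice $M_n=\lfloor n^{1/3}\rfloor$ recommended in the original paper is covered by (a) when $\kappa\ge2/17$.

## 5. Conclusions

The chi-square limit of the split-sample test is produced by the Bernoulli draws. The data need only supply centered squared residuals of which none dominates, and a small gap between the two residual sums of squares. Ergodicity of $u_t^2$, a finite fourth moment of $u_t$ and Assumption B0 secure both. Higher moments matter only when the number of splits grows with the sample.

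## Appendix: Proofs

We write $E^*$, $P^*$ and $\operatorname{Var}^*$ for expectation, probability and variance given the data.

**PROOF OF PROPOSITION 1.**

*Step 1: the residuals.* By the ergodic theorem, $\|u\|^2/n\to\sigma_u^2$ and $\|\eta\|^2/n\to\sigma_\eta^2$ almost surely. The second limit forces $\eta_n^2/n\to0$. Hence $\|\eta\|_\infty=o(\sqrt n)$ and $\|u\|_\infty=o(n^{1/4})$ almost surely.

Under $H_0$ we have $\hat u_i=u-f_i$, where $f_1=Pu$ and $f_0$ is the projection of $u$ onto the subspace of fits obeying the restriction. Thus $\|f_i\|\le\|Pu\|=o_p(n^{1/4})$ for $i=0,1$, and

$$\begin{aligned}\|\hat u_i^2-u^2\|&=\|f_i^2-2uf_i\|\le\|f_i\|^2+2\|u\|_\infty\|f_i\|=o_p(\sqrt n),\\ \Delta&:=\|\hat u_0\|^2-\|\hat u_1\|^2=\|f_1\|^2-\|f_0\|^2=o_p(\sqrt n).\end{aligned} \tag{8}$$

Also $\hat\sigma_0^2=(\|u\|^2-\|f_0\|^2)/n\xrightarrow{p}\sigma_u^2$. The centered vector $a=\hat u_0^2-\hat\sigma_0^2$ therefore satisfies $\|a-\eta\|=o_p(\sqrt n)$. With $h=a/\|a\|$, it follows that

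$$\|a\|/\sqrt n\xrightarrow{p}\sigma_\eta,\qquad \|h\|_\infty\le\frac{\|\eta\|_\infty+\|a-\eta\|}{\|a\|}\xrightarrow{p}0. \tag{9}$$

*Step 2: the weights.* Fix one Bernoulli sequence. Put $\tau=\sqrt{p_0(1-p_0)}$, $\xi_t=(b_t-p_0)/\tau$ and $g=(1-2p_0)/(2\tau)\neq0$. The $\xi_t$ are i.i.d. and bounded, with mean zero and variance one. Direct substitution gives

$$\xi_t^2=1+2g\xi_t,\qquad w_t-1=\hat g\,(\xi_t-\bar\xi),\qquad\text{where } \hat g=\frac{\tau(1-2\bar b)}{2\bar b(1-\bar b)}\xrightarrow{p}g. \tag{10}$$

In particular, $\|w-1-g\xi\|_\infty\xrightarrow{p}0$. Rewrite (3) as

$$d=(w-1)(a+\hat\sigma_0^2-\hat\sigma_1^2)+(\hat u_0^2-\hat u_1^2). \tag{11}$$

We obtain

$$\sum_td_t=\hat g\sum_t\xi_ta_t+\Delta,\qquad \|d-g\,\xi a\|=o_p(\sqrt n). \tag{12}$$

The identity holds because both $w-1$ and $a$ have coordinates summing to zero. The estimate follows from (8), (9) and $\hat\sigma_0^2-\hat\sigma_1^2\xrightarrow{p}0$.

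*Step 3: the limit.* Given the data, $h$ is a fixed unit vector. By (10), $\|\xi h\|^2=1+2g\sum_th_t^2\xi_t$. This has conditional mean one and conditional variance at most $4g^2\|h\|_\infty^2$, so $\|\xi h\|\xrightarrow{p}1$.

Now restore the index $j$ and let $Z_j=\sum_th_t\xi_{j,t}$. The first two moments of $\xi_t$ are those of a standard normal variable, so Taylor's formula gives $|Ee^{is\xi_t}-e^{-s^2/2}|\le C|s|^3$ for all real $s$. Recall that $|\prod z_k-\prod z_k'|\le\sum|z_k-z_k'|$ for numbers in the closed unit disc. The independence of all the $\xi_{j,t}$ then yields

$$\Big|E^*e^{i\sum_js_jZ_j}-e^{-\sum_js_j^2/2}\Big|\le C\sum_{j,t}|s_jh_t|^3\le C\|h\|_\infty\sum_j|s_j|^3. \tag{13}$$

Since $\|h\|_\infty\le1$, (9) implies $E\|h\|_\infty\to0$. Taking expectations in (13) shows that $(Z_1,\ldots,Z_M)\xrightarrow{d}\mathcal N(0,I_M)$.

Finally, divide the numerator and denominator of (4) by $g^2\|a\|^2$. By (8), (9) and (12),

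$$\mathcal S_M=\sum_{j=1}^M\frac{(Z_j+o_p(1))^2}{1+o_p(1)}\xrightarrow{d}\chi^2(M).\qquad\blacksquare$$

**PROOF OF PROPOSITION 2.** We keep the notation above. The positive constants $c$, $C$ and $\epsilon$ depend only on $p_0$. Define

$$\rho=\frac{\hat u_0^2-\hat u_1^2}{g\|a\|},\quad \delta=\frac{\Delta}{g\|a\|},\quad V=\|\xi h+\rho\|^2,\quad Y=\frac{Z^2}{V},\quad m_n=E^*Y.$$

Using (7) in (8) gives $\|\rho\|=o_p(n^{-1/4})$ and $\delta=O_p(n^{-1/2})$. We work on the event that $\|\rho\|$ is at most half the smaller of the two values of $|\xi_t|$. This event depends only on the data and has probability tending to one. On it, $c\le V\le C$ for every Bernoulli draw.

Hoeffding's (1963) inequality gives $P^*(|Z|>z)\le2e^{-cz^2}$, and the same bound for $\sqrt n\,\bar\xi$. Each conditional moment of $Z$, $\sqrt n\,\bar\xi$ and $Y$ is therefore bounded by a constant.

*Step 1: replacing $\mathcal S_n$ by $Y$.* Since $\hat\sigma_0^2-\hat\sigma_1^2=\Delta/n$, equations (11) and (12) give

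$$\frac{\sum_td_t}{g\|a\|}=\frac{\hat g}{g}Z+\delta,\qquad \frac{d}{g\|a\|}=\frac{\hat g}{g}(\xi-\bar\xi)\Big(h+\frac{g\delta}{n}\Big)+\rho.$$

Let $\zeta=|\bar\xi|+|\delta|+(1+Z^2)/n$. If $\zeta\le\epsilon$ with $\epsilon$ small, then $\hat g/g=1+O(\zeta)$. The rescaled numerator and denominator of (4) are then $Z^2+O(\zeta(1+Z^2))$ and $V+O(\zeta)$. Hence $|\mathcal S_n-Y|\le C\zeta(1+Z^2)$.

We have $E^*\zeta^2=O_p(1/n)$. A union bound gives $P^*(\max_j\zeta_j>\epsilon)=O_p(M_n/n)$, and the Cauchy-Schwarz inequality gives $E^*[\zeta(1+Z^2)]=O_p(n^{-1/2})$. Therefore

$$\sum_{j=1}^{M_n}|\mathcal S_{n,j}-Y_j|=O_p(M_n/\sqrt n)=o_p(\sqrt{M_n}).$$

*Step 2: fluctuations.* By (10),

$$V=1+\|\rho\|^2+\sum_tq_t\xi_t,\qquad q_t=2h_t(gh_t+\rho_t). \tag{14}$$

Since $\|q\|\le C\|h\|_\infty$, we have $E^*(V-1)^2\xrightarrow{p}0$. By Cauchy-Schwarz,

$$E^*(Y-Z^2)^2\le CE^*[Z^4|V-1|]\xrightarrow{p}0.$$

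Also $\operatorname{Var}^*Z^2=2+(E\xi_t^4-3)\sum_th_t^4\xrightarrow{p}2$, so $\operatorname{Var}^*Y\xrightarrow{p}2$.

Given the data, the $Y_j$ are i.i.d. with bounded third moments. Apply the argument of (13) to the standardized $Y_j$, with weights $M_n^{-1/2}$. Together with Step 1, this gives

$$\mathcal Q_{M_n}-\sqrt{M_n/2}\,(m_n-1)\xrightarrow{d}\mathcal N(0,1). \tag{15}$$

*Step 3: the conditional mean.* Let $\xi^-<\xi^+$ be the two values of $\xi_t$, and let $U$ be uniform on the interval between them, which has length $1/\tau$. For smooth $F$,

$$E[\xi_tF(\xi_t)]=\tau\{F(\xi^+)-F(\xi^-)\}=EF'(U).$$

This is the two-point case of the zero-bias identity of Goldstein and Reinert (1997). The affine function (14) lies in $[c,C]$ at the vertices of $[\xi^-,\xi^+]^n$, and hence throughout this cube. Applying the identity to $1/V$ in one coordinate, and then in two, gives

$$|E^*[\xi_t/V]|\le C|q_t|,\qquad E^*[\xi_k\xi_t/V]=\omega_{kt}q_kq_t\quad(k\ne t),$$

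where $c\le\omega_{kt}\le C$ after adjusting the constants. Next,

$$Z^2-V=\sum_{k\ne t}h_kh_t\xi_k\xi_t-2\sum_th_t\rho_t\xi_t-\|\rho\|^2.$$

Divide by $V$ and take $E^*$. Put $\Lambda=\sum_t|h_t|^3\le1$. Since $h_tq_t=2gh_t^3+2h_t^2\rho_t$ and $\sum_th_t^2|\rho_t|\le\|\rho\|$, we obtain

$$m_n-1=4g^2\sum_{k\ne t}\omega_{kt}h_k^3h_t^3+O(\Lambda\|\rho\|+\|\rho\|^2). \tag{16}$$

*Step 4: part (a).* Decreasing $\kappa$ if necessary, assume that $\kappa\le2/5$, and put $\gamma=2+\kappa$. The ergodic theorem gives $\sum_t|\eta_t|^\gamma=O(n)$ and $\|\eta\|_\infty=o(n^{1/\gamma})$ almost surely. Hence $\sum_t|\eta_t|^3=o(n^{3/\gamma})$. By (7) and (8), $\|\hat u_0^2-u^2\|=o_p(n^{1/4})$, so

$$\sum_t|a_t|^3\le9\Big(\sum_t|\eta_t|^3+\|\hat u_0^2-u^2\|^3+n|\hat\sigma_0^2-\sigma_u^2|^3\Big)=o_p(n^{3/\gamma}).$$

Thus $\Lambda^2=o_p(n^{-3\kappa/(2+\kappa)})$. By (16) and the two growth conditions on $M_n$,

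$$\sqrt{M_n}\,|m_n-1|\le C\sqrt{M_n}\,(\Lambda^2+\|\rho\|^2)\xrightarrow{p}0.$$

Part (a) now follows from (15).

*Step 5: part (b).* Choose $\gamma'>\gamma>2+\kappa$ with $6-12/\gamma'<\lambda$. Let the $u_t$ be i.i.d. and symmetric, with $\Pr(u_t^2>z)=z^{-\gamma}$ for $z\ge1$. Take one predictor $x_t=v_t$ consisting of i.i.d. fair signs independent of $u$, and test the true hypothesis $\beta=0$. Assumptions A and B hold with $\alpha_1=0$.

Here $\|f_i\|_\infty=O_p(n^{-1/2})$. Since $\hat u_0^2-\hat u_1^2=(f_1-f_0)(\hat u_0+\hat u_1)$, we get $\|\rho\|=O_p(n^{-1/2})$. Moreover, $h_t\ge-\hat\sigma_0^2/\|a\|$ for every $t$. The negative terms of the sum in (16) therefore have total size at most

$$C\Lambda\sum_{t:\,h_t<0}|h_t|^3\le C\hat\sigma_0^2/\|a\|=O_p(n^{-1/2}).$$

The number of indices with $u_t^2>n^{1/\gamma'}$ is binomial with mean $n^{1-\gamma/\gamma'}\to\infty$. With probability tending to one, at least two coordinates of $h$ thus exceed $n^{1/\gamma'-1/2}/(2\sigma_\eta)$. Keeping their term in (16) and discarding the other positive terms gives

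$$\sqrt{M_n}\,(m_n-1)\ge c\,\sigma_\eta^{-6}\,n^{\lambda/2+6/\gamma'-3}-o_p(1).$$

The exponent is positive, so (15) implies $\mathcal Q_{M_n}\xrightarrow{p}+\infty$. $\blacksquare$
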